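\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\Rs{{\mathcal R}}
\def\K{{\mathcal K}}
\def\A{{\mathsf A}}
\def\e{{\mathrm e}}
\def\ii{{\mathrm i}}
\def\one{{\mathbf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Growth of controls and computability of Lyapunov functions]{Growth of unbounded controls and computability of control Lyapunov functions for polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the controls of a globally asymptotically controllable (GAC) polynomial system may have to grow near the origin, and whether the objects given by the converse Lyapunov theorem can be computed. For systems with rational coefficients and a rational polyhedral control set, both answers are expressed by the second Turing jump $\emptyset''$. Every such GAC system has a control Lyapunov function, a stabilizing feedback and a control bound $|u|\le\sigma(|x|)$ computable from $\emptyset''$. Conversely, for every $\emptyset''$-computable function $\varphi$ there is a GAC control-affine system on $\R^{63}$, with integer coefficients and unconstrained inputs, for which every stabilizing feedback exceeds $\varphi(j)$ somewhere in $\{1/j\le|x|\le1\}$, for all large $j$. One of these systems has no computable control Lyapunov function, even with an oracle for the halting problem, and the same is true of a companion system with compact control set. If one real parameter is allowed, $\varphi$ can be arbitrary. We also prove that global asymptotic controllability of rational polynomial systems is $\Pi^0_4$-complete.
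\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the quantitative and algorithmic content of the converse Lyapunov theorem for a control system
\begin{equation}\label{E}
\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,
\end{equation}
with the origin as target. Throughout, $f:\R^n\times\R^m\to\R^n$ is a polynomial map and $U\subseteq\R^m$ is a nonempty closed polyhedron defined over $\Q$, possibly $\R^m$ itself. We call \eqref{E} a \emph{polynomial system}, and a \emph{rational system} if the coefficients of $f$ are rational.

When the controls are bounded near the target, global asymptotic controllability (GAC) is equivalent to the existence of a continuous control Lyapunov function (CLF) by Sontag \cite{S83}, and to stabilizability by a sampled discontinuous feedback by Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS}. The CLF can be taken semiconcave \cite{R00}; see also \cite{CLRS,KT}. Motivated in part by mechanical systems driven by moving constraints \cite{BR}, Lai and Motta \cite{LM} developed this theory for controls that blow up at the target. They show that every GAC system can be steered by controls obeying
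\begin{equation}\label{gain}
|u(t)|\le\sigma(|x(t)|)\qquad\text{for a.e. }t,
\end{equation}
for some continuous $\sigma:(0,+\infty)\to(0,+\infty)$, and they explain how to build a feedback once a CLF is known. Their example, $\dot x=x-x^3u$, is stabilized by $K(x)=2/x^2$.

The function $\sigma$ comes from a compactness argument, which leaves two questions open. \emph{How unbounded do the controls have to be? And can $\sigma$, a CLF and a feedback be computed?} For polynomial systems, the example and the \L ojasiewicz inequality suggest that a negative power of $|x|$ should always suffice. One might also expect that a CLF which is known to exist can be found by a long enough search.

\vskip 0.2 truecm
Both expectations are false, and we determine exactly what replaces them. Let $\emptyset'$ be the halting problem and $\emptyset''$ the halting problem for machines with oracle $\emptyset'$. We prove the following.

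\begin{itemize}
\item[(1)] Every rational GAC system has a CLF, a stabilizing feedback and a bound $\sigma$ that are computable from $\emptyset''$ (Theorem \ref{Teff}).

\item[(2)] There is a family of polynomial control-affine systems on $\R^{63}$, with $U=\R^{18}$ and coefficients in $\Z[\alpha]$, with the following property. For every function $\varphi:\N\to\N$ there is a real $\alpha$ for which the system is GAC, while every bound $\sigma$ and every stabilizing feedback $K$ satisfy
$$
\max_{[1/j,1]}\sigma>\varphi(j),\qquad \sup_{1/j\le|x|\le1}|K(x)|>\varphi(j)\qquad\text{for all large }j.
$$
If $\varphi$ is computable from $\emptyset''$, then $\alpha$ can be taken to be an integer (Theorem \ref{Tmain}). Hence the growth rates that rational systems can force are precisely those majorized by a $\emptyset''$-computable function.

\item[(3)] For one integer $\alpha$ the system is GAC and \emph{every} CLF computes $\emptyset''$. In particular it has no computable CLF, even with an oracle for the halting problem. Moreover, no digital controller stabilizes it, whatever memory and measurement precision are available. The same holds for a companion system with compact control set, so the classical converse theorems are noneffective too (Theorem \ref{Tdeg}, Proposition \ref{Pdig}).

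\item[(4)] The set of rational GAC systems is $\Pi^0_4$-complete (Theorem \ref{Tpi}).
\end{itemize}

For stabilizing feedbacks we require the usual estimate on sampling trajectories only until they enter the prescribed small ball. This is slightly weaker than the definition in \cite{LM}, so the lower bounds also apply to the feedbacks considered there. The example of Section \ref{Sex} shows that (1) would be false without this change. We have not tried to minimize the dimensions, and we prove no lower bound for systems of low dimension.

\vskip 0.2 truecm
The closest earlier results that we know concern systems without controls. Ahmadi and Parrilo \cite{AP} and Zhao, Zhao and Gan \cite{ZZG} study the nonexistence and the degree of polynomial Lyapunov functions. Korda \cite{Ko} proved that Lyapunov stability of polynomial vector fields is undecidable. Shevchenko, Liu and Liu \cite{SLL} proved that global asymptotic stability of homogeneous polynomial vector fields is $\Sigma^0_1$-complete, and they report that undecidability of global controllability follows. For control systems, lower bounds of power type on the size of a feedback are obtained in \cite{CJ} from a quantitative form of Brockett's condition.

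Statement (3) is not a consequence of undecidability, since it concerns a single system that is known to be GAC. In fact it has no counterpart without controls: a globally asymptotically stable polynomial vector field with rational coefficients always has a computable Lyapunov function (Remark \ref{Rode}). The difficulty is caused by the freedom of choice. A finite computation can confirm that an excursion of a given size allows the state to get closer to the origin, but in general it cannot rule out that a smaller excursion would do.

The proof of (2)--(4) rests on a system which can approach the origin only through a ``gate'', and the gate may be any effectively open set. We describe the gate by a Diophantine equation and detect integer points by trigonometric functions, following Richardson \cite{Ri}. These functions are generated by linear flows, which give the correct values only from correct initial data, whereas GAC concerns all initial data. We therefore add a reset control, together with a state variable that bounds the accumulated error. The reset makes the system controllable from every state, and the error variable prevents the controller from using the reset to open the gate illegitimately (Lemmas \ref{Lgate} and \ref{Linv}).

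\vskip 0.2 truecm
Section \ref{S2} contains the definitions and relates CLFs to the overshoot of trajectories. Section \ref{S3} proves the upper bound (1). The family of systems is built in Section \ref{S4}, and the main results are proved in Section \ref{S5}. Section \ref{Sex} contains the example.

\subsection{Notations}
We set $\N=\{0,1,\dots\}$, $\N_+=\N\setminus\{0\}$ and $B_r=\{x:|x|\le r\}$. The interior of $B_r$ is $\mathring B_r$. We write $\partial_PW$ for the proximal subdifferential and $\mathcal{KL}$ for the usual class of comparison functions. A \emph{paraboloid} is a function $q(x)=c+\lambda|x-y|^2$ with $\lambda>0$; it is rational if $c,\lambda,y$ are.

We refer to \cite{So} for oracles, computably enumerable (c.e.) sets and the classes $\Sigma^0_k$, $\Pi^0_k$. As in \cite{PR}, an oracle $\A$ \emph{computes} a continuous function $g$ on $\R^n$ if an algorithm with oracle $\A$, given $l\in\N_+$, returns a polynomial with rational coefficients that is within $1/l$ of $g$ on $B_l$. For functions on $(0,+\infty)$ we replace $B_l$ by $[1/l,l]$. For a possibly discontinuous feedback $K$, we say that $\A$ computes $K$ if the algorithm returns a semialgebraic description over $\Q$ of the graph of $K$ on $\{1/l\le|x|\le l\}$. We use Tarski's theorem that first order sentences over the ordered field $\R$ are decidable \cite{Ta}.

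\section{Global asymptotic controllability and overshoot}\label{S2}

\subsection{Controllability, feedbacks and Lyapunov functions}
A pair $(x,u)$ is \emph{admissible} if, for some $T\le+\infty$, we have $u\in L^\infty_{loc}([0,T),U)$, the function $x$ solves \eqref{E} on $[0,T)$ with values in $\R^n\setminus\{0\}$, and $x(t)\to0$ as $t\to T^-$ when $T<+\infty$. In that case we set $x(t)=0$ for $t\ge T$.

\begin{definition}[GAC and gain bounds]
The system is \emph{GAC} if there is $\beta\in\mathcal{KL}$, called a \emph{descent rate}, such that from every $z\ne0$ there is an admissible pair with
\begin{equation}\label{KL}
|x(t)|\le\beta(|z|,t)
\end{equation}
for all $t\ge0$. A continuous $\sigma:(0,+\infty)\to(0,+\infty)$ is a \emph{gain bound} if, for some descent rate, these pairs can be chosen to satisfy \eqref{gain} on $[0,T)$.
\end{definition}

In the terminology of \cite{LM}, $\sigma$ is a gain bound when the system is GAC with $U\cap\sigma$ controls.

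A \emph{feedback} is a locally bounded map $K:\R^n\setminus\{0\}\to U$. Given times $0=t_0<t_1<\cdots$, the \emph{sampling trajectory} from $z$ is obtained by applying the control $K(x(t_k))$ on each step $[t_k,t_{k+1})$.

\begin{definition}[Stabilizing feedback]\label{Dstab}
A feedback is \emph{stabilizing} if there is $\beta\in\mathcal{KL}$ with the following property. For all $0<r<R$ there is $\delta>0$ such that, if $r<|z|\le R$, $t_k\to+\infty$ and all steps have length at most $\delta$, then the sampling trajectory from $z$ is defined and satisfies \eqref{KL} until it first reaches $B_r$.
\end{definition}

\begin{definition}[Control Lyapunov function]
A \emph{CLF} is a continuous, proper, positive definite function $W:\R^n\to[0,+\infty)$ such that, for every compact $\K\subset\R^n\setminus\{0\}$, there are $c>0$ and a compact $U_0\subseteq U$ with
\begin{equation}\label{dec}
\min_{u\in U_0}\langle p,f(x,u)\rangle\le-c
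\end{equation}
for all $x\in\K$ and $p\in\partial_PW(x)$.
\end{definition}

This class contains the smooth CLFs and the locally Lipschitz CLFs of \cite[Definition 4.1]{LM}. Indeed, for those functions the graph of the limiting subdifferential over $\K$ is compact, so finitely many control values suffice in \eqref{dec}.

\subsection{Overshoot moduli}
For $|z|<R$, consider the trajectories from $z$ that are defined on a compact interval, have a bounded control and stay in $\mathring B_R$. Let $\Rs_R(z)$ be the closure of the set of their endpoints. By continuous dependence on the initial point,
\begin{equation}\label{trans}
y\in\Rs_R(z)\cap\mathring B_R\quad\Longrightarrow\quad\Rs_R(y)\subseteq\Rs_R(z).
\end{equation}

\begin{definition}[Overshoot modulus]
A pair $(s,R)$ with $0<s<R$ is \emph{safe} if $0\in\Rs_R(z)$ for all $z\in B_s$. An \emph{overshoot modulus} is a sequence $(s_i,R_i)_{i\in\Z}$ of safe pairs of rational numbers, with $R_i=2^{-i}$ for $i\ge0$ and $s_i=2^{-i}$ for $i<0$.
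\end{definition}

If $\beta$ is a descent rate, or is associated with a stabilizing feedback, then clearly
\begin{equation}\label{safeb}
\beta(s,0)<R\quad\Longrightarrow\quad(s,R)\text{ is safe}.
\end{equation}
The analogous fact for CLFs follows from a standard decrease principle, which we prove in the form that we need.

\begin{lemma}\label{Ldesc}
Let $V$ be continuous on $B_R$ and let $r>0$. Let $|z|<R$, $V(z)<H$ and $V(z)<\min_{|x|=R}V(x)$. Suppose that, for some $c>0$ and some compact $U_0\subseteq U$, inequality \eqref{dec} holds whenever $r<|x|<R$, $V(x)<H$ and $p\in\partial_PV(x)$. Then $\Rs_R(z)$ meets $B_r$.
\end{lemma}

\begin{proof}
Suppose not, and let $\bar x$ minimize $V$ on $\Rs_R(z)$. Since $V(\bar x)\le V(z)$, we have $r<|\bar x|<R$ and $V(\bar x)<H$. Let $(x_\varepsilon,y_\varepsilon)$ minimize
$$
V(x)+\frac{|x-y|^2}{2\varepsilon}+|y-\bar x|^2\qquad\text{on }B_R\times\Rs_R(z).
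$$
The minimum is at most $V(\bar x)\le V(y_\varepsilon)$, so
$$
\frac{|x_\varepsilon-y_\varepsilon|^2}{2\varepsilon}+|y_\varepsilon-\bar x|^2\le V(y_\varepsilon)-V(x_\varepsilon).
$$
Hence $x_\varepsilon-y_\varepsilon\to0$ as $\varepsilon\to0$, and by uniform continuity both sides tend to $0$.

For small $\varepsilon$ we have $p_\varepsilon:=(y_\varepsilon-x_\varepsilon)/\varepsilon\in\partial_PV(x_\varepsilon)$. By \eqref{trans}, the trajectory from $y_\varepsilon$ with a constant control $u\in U_0$ stays in $\Rs_R(z)$ for a short time. Minimality in $y$ then gives $\langle p_\varepsilon+2(y_\varepsilon-\bar x),f(y_\varepsilon,u)\rangle\ge0$. If $L$ bounds $|f|$ and its Lipschitz constant in $x$ on $B_R\times U_0$, we obtain
$$
\langle p_\varepsilon,f(x_\varepsilon,u)\rangle\ge-L\frac{|x_\varepsilon-y_\varepsilon|^2}{\varepsilon}-2L|y_\varepsilon-\bar x|\qquad\forall u\in U_0.
$$
The right-hand side tends to $0$, which contradicts \eqref{dec}.
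\end{proof}

Letting $r\to0$, we see that every CLF $W$ satisfies
\begin{equation}\label{safeW}
\max_{B_s}W<\min_{|x|=R}W(x)\quad\Longrightarrow\quad(s,R)\text{ is safe}.
\end{equation}

\section{An effective converse Lyapunov theorem}\label{S3}

In this section we show that an overshoot modulus is all the information needed to compute a CLF. The construction combines familiar ideas: finite coverings by tubes around trajectories \cite{AB99}, minima of finitely many smooth functions \cite{AB07,GSC}, and the patching of local Lyapunov functions \cite{R00,KT}. We arrange them so that each step can be checked by an algorithm.

\subsection{Finite certificates}

\begin{definition}[Certificate]
Let $r>0$, $0<s<R$ and $H\ge2$. An \emph{$(r,s,R,H)$-certificate} consists of a finite nonempty set $\mathcal Q$ of rational paraboloids and a finite nonempty set $U_0\subseteq U\cap\Q^m$ such that $V:=\min_{q\in\mathcal Q}q$ satisfies:
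\begin{itemize}
\item[(C1)] $V>1$ on $B_R$ and $V<2$ on $B_s$;
\item[(C2)] $V(x)>H$ if $|x|=R$;
\item[(C3)] if $r\le|x|\le R$, $q\in\mathcal Q$ and $q(x)=V(x)\le H$, then
$$\min_{u\in U_0}\langle\nabla q(x),f(x,u)\rangle<0.$$
\end{itemize}
\end{definition}

For a rational system and rational $r,s,R,H$, conditions (C1)--(C3) are decidable by Tarski's theorem. If a certificate exists, an exhaustive search therefore finds one.

\begin{proposition}\label{Pcert}
If $(s,R)$ is safe, there is an $(r,s,R,H)$-certificate for all $r>0$ and $H\ge2$. Conversely, if there is an $(r,s,R,2)$-certificate for every rational $r>0$, then $(s,R)$ is safe.
\end{proposition}

\begin{proof}
For the converse, note that $\partial_PV(x)\subseteq\{\nabla q(x)\}$ whenever $q(x)=V(x)$. By compactness, the minimum in (C3) is bounded above by a negative constant. Thus Lemma \ref{Ldesc} applies to every $z\in B_s$ and every rational $r>0$.

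Now let $(s,R)$ be safe.

\vskip 0.2 truecm
\emph{Step 1.} (A compact family of paraboloids) For $z\in B_s$ choose a trajectory $y_z:[0,T_z]\to\mathring B_R$ from $z$, with $T_z>0$ and $|y_z(T_z)|<r$. These conditions are open and $U\cap\Q^m$ is dense in $U$. We may therefore assume that the control $u_z$ is a right continuous step function with rational values. Let $L_z$ be a Lipschitz constant on $B_R$ of $f(\cdot,u)$, for $u$ in the range of $u_z$. Set
$$
q_{z,t}(x):=\frac74-\frac{t}{2T_z}+\lambda_z\e^{-2L_zt}|x-y_z(t)|^2,\qquad t\in[0,T_z].
$$
Take $\lambda_z$ so large that $q_{z,t}(x)>H$ for $|x|=R$ and all $t$, and $q_{z,T_z}(x)>H$ for $|x|\ge r$.

The open sets $\{q_{z,0}<2\}$ cover $B_s$. Let $Z$ index a finite subcover, let $\mathcal Q^*:=\{q_{z,t}:z\in Z,\ t\in[0,T_z]\}$, and let $U_0$ be the set of values of the controls $u_z$, $z\in Z$. The family $\mathcal Q^*$ is compact in the space of parameters $(c,\lambda,y)$, and its minimum $V^*$ satisfies (C1) and (C2).

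To check (C3), let $r\le|x|\le R$ and $q_{z,t}(x)=V^*(x)\le H$. Then $t<T_z$, so the right derivative of $q_{z,t}(x)$ with respect to $t$ is nonnegative. With $y=y_z(t)$, $u=u_z(t)$ and $\lambda=\lambda_z\e^{-2L_zt}$, this gives
$$
0\le-\frac1{2T_z}-2L_z\lambda|x-y|^2-2\lambda\langle x-y,f(y,u)\rangle\le-\frac1{2T_z}-\langle\nabla q_{z,t}(x),f(x,u)\rangle .
$$

\vskip 0.2 truecm
\emph{Step 2.} (Rational approximation) Let $\mathcal Q_k$ be finite sets of rational paraboloids converging to $\mathcal Q^*$ in the Hausdorff distance. Their minima converge to $V^*$ uniformly on $B_R$, so (C1) and (C2) hold for large $k$. Suppose that (C3) fails for infinitely many $k$, at points $x_k$ and for $q_k\in\mathcal Q_k$. Then a cluster point $(x,q)$ of $(x_k,q_k)$ violates (C3) for $\mathcal Q^*$, contrary to Step 1. Hence $(\mathcal Q_k,U_0)$ is a certificate for large $k$.
\end{proof}

\subsection{From an overshoot modulus to a CLF}
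The equivalences in the next theorem are of the type studied in \cite{LM}. What is new is (a)--(c).

\begin{theorem}\label{Teff}
For a polynomial system the following are equivalent:
\begin{itemize}
\item[(i)] it is GAC;
\item[(ii)] it has an overshoot modulus;
\item[(iii)] it has a CLF;
\item[(iv)] it has a stabilizing feedback;
\item[(v)] it has a gain bound.
\end{itemize}
If the system is rational and GAC, then:
\begin{itemize}
\item[(a)] an oracle computes a CLF if and only if it computes an overshoot modulus;
\item[(b)] every such oracle computes a CLF that is locally semiconcave on $\R^n\setminus\{0\}$, a stabilizing feedback and a gain bound;
\item[(c)] $\emptyset''$ is such an oracle.
\end{itemize}
\end{theorem}

\begin{proof}
Trivially (v) implies (i). Each of (i), (iii), (iv) implies (ii), by \eqref{safeb} and \eqref{safeW}. Let us assume (ii) and prove (iii)--(v).

\vskip 0.2 truecm
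\emph{Step 1.} (The CLF) For $i\in\Z$, let $M_i$ be the least of the numbers $2,4,8,\dots$ that exceeds $R_i$. By Proposition \ref{Pcert} there is an $(s_{i+1},s_i,R_i,2^{i+1}M_i)$-certificate. Multiply its paraboloids by $2^{-i}$, call the resulting family $\mathcal Q_i$, and let $V_i$ be its minimum and $U_i$ its set of controls. Then
$$
V_i>2^{-i}\ \text{ on }B_{R_i},\qquad V_i<2^{1-i}\ \text{ on }B_{s_i},\qquad V_i>2M_i\ \text{ on }\partial B_{R_i}.
$$
Define $W(0):=0$ and $W(x):=\inf\{V_i(x):i\in\Z,\ |x|\le R_i\}$ for $x\neq0$. We have
\begin{equation}\label{Wup}
W<2^{1-i}\quad\text{on }B_{s_i}\qquad\forall i\in\Z.
\end{equation}
In particular $W$ is continuous at $0$, and $W<2M_i$ on $B_{M_i}$.

On the annulus $\{2^{-l}\le|x|\le2^l\}$, $l\ge1$, only the indices $|i|\le l$ matter. Indeed, $R_i<2^{-l}$ for $i>l$, while $V_i>2^{l+1}>W$ for $i<-l$. So the infimum is attained, and it is positive. Near $\partial B_{R_i}$ we have $V_i>2M_i>W$. It follows that, locally in $\R^n\setminus\{0\}$, $W$ is the minimum of finitely many paraboloids. Thus it is continuous and locally semiconcave there. It is proper, because $W(x)>2^l$ when $|x|>\max_{i\ge-l}R_i$.

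Call $(i,q)$, with $q\in\mathcal Q_i$, \emph{active} at $x\neq0$ if $|x|\le R_i$ and $q(x)=W(x)$. In this case $q(x)=V_i(x)<2M_i$ and $|x|<R_i$. Moreover $|x|>s_{i+1}$, since otherwise \eqref{Wup} would give $W(x)<2^{-i}<V_i(x)$. Hence (C3) yields
\begin{equation}\label{act}
\min_{u\in U_i}\langle\nabla q(x),f(x,u)\rangle<0 .
\end{equation}
On a compact set $\K\subset\R^n\setminus\{0\}$ only finitely many pairs are active, each on a compact subset of the corresponding $\mathring B_{R_i}$. So \eqref{act} holds uniformly on $\K$, and $W$ is a CLF.

\vskip 0.2 truecm
\emph{Step 2.} (The feedback) Fix an effective enumeration of the triples $(i,q,u)$ with $q\in\mathcal Q_i$ and $u\in U_i$. Among those with $(i,q)$ active at $x$, take the first that minimizes $\langle\nabla q(x),f(x,u)\rangle$, and set $K(x):=u$. Recall that $W\le q$ on $B_{R_i}$. By Taylor's formula and the uniformity in \eqref{act}, for every compact $\K\subset\R^n\setminus\{0\}$ there are $c,\tau>0$ such that the solution $\xi$ from $x\in\K$ with constant control $K(x)$ satisfies
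\begin{equation}\label{step}
W(\xi(t))\le W(x)-ct,\qquad|\xi(t)-x|\le|x|/2\qquad\forall t\in[0,\tau].
\end{equation}
For $l\in\Z$, let $c_l,\tau_l$ be these constants for the closure of the strip $\mathcal B_l:=\{2^{-l-1}<W\le2^{-l}\}$.

Consider all sampling trajectories, with finitely or infinitely many steps, in which each step starting in $\mathcal B_l$ has length at most $\tau_l$. By \eqref{step}, $W(x(t))\le W(x(t_k))$ for $t\ge t_k$, and the steps starting in $\mathcal B_l$ have total length at most $2^{-l}/c_l$. Therefore $W(x(t))\le W(z)$ for all $t$, and for $l_1<l_2$,
$$
W(z)\le2^{-l_1},\quad t\ge\sum_{l_1\le l<l_2}\frac{2^{-l}}{c_l}\qquad\Longrightarrow\qquad W(x(t))\le2^{-l_2}.
$$
These are uniform stability and attractivity estimates. By the standard construction (see \cite[Proposition 2.5]{LSW}), all these trajectories satisfy \eqref{KL} with one and the same $\beta\in\mathcal{KL}$.

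Given $0<r<R$, only finitely many strips meet $\{|x|\ge r,\ W\le\max_{B_R}W\}$. Taking for $\delta$ the least of the corresponding $\tau_l$, we see that $K$ is stabilizing.

\vskip 0.2 truecm
\emph{Step 3.} (The gain bound) Let each step starting in $\mathcal B_l$ have length exactly $\tau_l$. Then only finitely many steps start in each strip, so the trajectory tends to $0$ and we get an admissible pair satisfying \eqref{KL}. By \eqref{step},
$$
|u(t)|\le\sup\{|K(y)|:|x(t)|/2\le|y|\le2|x(t)|\}.
$$
For $l\in\Z$, let $\sigma(2^{-l})$ be the least integer larger than the maximum of $|K|$ on $\{2^{-l-2}\le|y|\le2^{-l+2}\}$, and interpolate linearly. Then $\sigma$ is a gain bound.

\vskip 0.2 truecm
\emph{Step 4.} (Computability) Let the system be rational and let $\A$ compute an overshoot modulus. The certificates of Step 1 can be found by search. On each annulus, $W$ and $K$ are described by finitely many of them, so $\A$ computes $K$ and $\sigma$.

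To compute $W$ on $B_l$ within $3\varepsilon$, choose $i$ with $2^{1-i}\le\varepsilon$. Search for a polynomial $p$ with rational coefficients such that $|p-W|\le\varepsilon$ on $\{s_i\le|x|\le l\}$ and $|p|\le2\varepsilon$ on $B_{s_i}$. These conditions are decidable. By \eqref{Wup} and the Weierstrass theorem such a $p$ exists, and it has the required accuracy.

Conversely, if $\A$ computes a CLF, it can enumerate the rational pairs satisfying the strict inequality in \eqref{safeW}, and so it computes an overshoot modulus. This proves (a) and (b).

By Proposition \ref{Pcert}, a rational pair $(s,R)$ is safe if and only if for every rational $r>0$ there exists an $(r,s,R,2)$-certificate. This is a $\Pi^0_2$ condition, so $\emptyset''$ decides it and finds an overshoot modulus by search. This proves (c).
\end{proof}

\begin{remark}\label{Rode}
No oracle is needed for a rational system that has a descent rate with $\beta(s,0)\le Cs$, by \eqref{safeb}. None is needed either for a rational GAC system without controls, that is, when $U$ is a point. In that case a single $(r,s,R,2)$-certificate with $r<s$ shows that $(s,R)$ is safe. Indeed, by Lemma \ref{Ldesc} the unique solution from any point of $\partial B_s$ enters $\mathring B_s$ before it can reach $\partial B_R$. So solutions from $B_s$ never reach $\partial B_R$, and they approach $0$ by assumption.
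\end{remark}

\section{A family of control systems with a prescribed gate}\label{S4}

Throughout this section $O\subseteq\R^3$ is an \emph{effectively open} set, that is, the union of a c.e.\ family of open boxes with rational vertices. We write its points as $\xi=(\alpha,\rho,\eta)$, and we set $N:=14$.

\subsection{A polynomial test for the gate}
We use the Davis--Putnam--Robinson--Matiyasevich theorem in its form with nine unknowns \cite{Ma,Jo}: for every c.e.\ set $\mathcal D\subseteq\N^4$ there is a polynomial $P$ with integer coefficients such that $\mathcal D=\{d\in\N^4:P(d,y)=0\text{ for some }y\in\N^9\}$. The number nine affects only the dimensions of our systems.

\begin{lemma}\label{LG}
There is a polynomial $G\ge0$ on $\R^N\times\R^3$, with integer coefficients, such that:
\begin{itemize}
\item[(a)] if $Y\in2\pi\N^N$ and $G(Y,\xi)<1$, then $\xi\in O$;
\item[(b)] for every $\xi\in O\cap[0,+\infty)^3$ there is $Y\in2\pi\N^N$ with $G(Y,\xi)<1/2$.
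\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of $(q,p)\in\N_+\times\N^3$ such that the closed ball with center $p/q$ and radius $1/q$ lies in $O$. By compactness of the ball, $\mathcal D$ is c.e. Let $P$ represent it, and set
$$
F(v,\xi):=P(v)^2+|q\xi-p|^2,\qquad v=(q,p,y)\in\R^{N-1}.
$$
With $2d$ the degree of $F$ in $v$, define
$$
G(Y,\xi):=(Y_1-6)^2+Y_1^{2d}\,F(Y_2/Y_1,\dots,Y_N/Y_1,\xi).
$$
Let $Y=2\pi(v_0,v)\in2\pi\N^N$ and $G(Y,\xi)<1$. Then $v_0=1$ and $F(v,\xi)<1$. Hence $P(v)=0$ and $|q\xi-p|<1$, so $\xi\in O$.

For (b), Dirichlet's theorem on simultaneous approximation gives, for every $\varepsilon\in(0,1)$, arbitrarily large $q$ and points $p\in\N^3$ with $|q\xi-p|<\varepsilon$. For large $q$ we have $(q,p)\in\mathcal D$, so $F(v,\xi)<\varepsilon^2$ for some $v\in\N^{N-1}$. Since $(2\pi-6)^2<1/10$, the point $Y=2\pi(1,v)$ works when $\varepsilon$ is small.
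\end{proof}

Write $\zeta=(a,b,\theta)\in\R\times\R^N\times\mathbb C^N$, and regard this space as $\R^{3N+1}$. Set $\one:=(1,\dots,1)\in\mathbb C^N$, $\e^{\ii Y}:=(\e^{\ii Y_1},\dots,\e^{\ii Y_N})$, $\zeta_0:=(1,0,\one)$, and
$$
\Gamma:=\{a(1,Y,\e^{\ii Y}):a\in\R,\ Y\in[0,+\infty)^N\},\qquad\Delta(\zeta):=\operatorname{dist}(\zeta,\Gamma)^2 .
$$
The next lemma turns $G$ into a test that remains reliable when $\zeta$ is only close to $\Gamma$, provided an upper bound $w$ for $\Delta(\zeta)$ is known.

\begin{lemma}\label{Lgate}
There is a polynomial $h(\zeta,w,\xi)$, $w\in\R$, with integer coefficients, such that:
\begin{itemize}
\item[(a)] if $w\ge\Delta(\zeta)$ and $h(\zeta,w,\xi)>0$, then $\xi\in O$;
\item[(b)] for every $\xi\in O\cap[0,+\infty)^3$ there is $Y\in2\pi\N^N$ such that $h(a(1,Y,\one),0,\xi)>0$ for all $a\ne0$;
\item[(c)] if $w\ge0$ and $|\zeta|\le1$, then $h(\zeta,w,\xi)\le1$.
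\end{itemize}
\end{lemma}

\begin{proof}
The gradient of $G$ has polynomial growth. Hence there is an integer $C\ge4$ such that, with $D(Y,\xi):=C(1+|Y|^2+|\xi|^2)^C$,
\begin{equation}\label{tol}
\max_l|Y'_l-Y_l|\le\frac{7(1+|Y|)}{\sqrt{D(Y,\xi)}}\quad\Longrightarrow\quad|G(Y',\xi)-G(Y,\xi)|\le\frac12 .
\end{equation}
Let
$$
\hat h(Y,\Theta,\omega,\xi):=1-2G(Y,\xi)-D(Y,\xi)\big(\omega+|\Theta-\one|^2\big),
$$
let $d$ be its degree, and set
$$
h(\zeta,w,\xi):=a^{2d+2}\,\hat h(b/a,\theta/a,w/a^2,\xi).
$$
This is a polynomial, and it vanishes for $a=0$. Property (b) follows from Lemma \ref{LG}(b), and (c) holds because $\hat h\le1$ for $\omega\ge0$.

Under the hypotheses of (a) we have $a\ne0$. Write $\zeta/a=(1,Y,\Theta)$, $\omega=w/a^2$ and $\varepsilon=D(Y,\xi)^{-1/2}\le1/2$. As $\Gamma$ is invariant under multiplication by nonzero real numbers, $\hat h>0$ gives
$$
G(Y,\xi)<1/2,\qquad|\Theta-\one|<\varepsilon,\qquad\Delta(1,Y,\Theta)\le\omega<\varepsilon^2 .
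$$
Choose $\tilde a(1,\tilde Y,\e^{\ii\tilde Y})\in\Gamma$ at distance less than $\varepsilon$ from $(1,Y,\Theta)$. Then $|\tilde a-1|<\varepsilon$, and for each $l$,
$$
|\tilde Y_l-Y_l|\le\frac{|\tilde a\tilde Y_l-Y_l|+|1-\tilde a||Y_l|}{\tilde a}\le2\varepsilon(1+|Y|),
$$
$$
|\e^{\ii\tilde Y_l}-1|\le|1-\tilde a|+|\tilde a\e^{\ii\tilde Y_l}-\Theta_l|+|\Theta_l-1|\le3\varepsilon .
$$
Since $\tilde Y_l\ge0$, the second estimate gives $Y'_l\in2\pi\N$ with $|Y'_l-\tilde Y_l|\le\frac\pi2\cdot3\varepsilon\le5\varepsilon$. By \eqref{tol} we get $G(Y',\xi)<1$, and Lemma \ref{LG}(a) yields $\xi\in O$.
\end{proof}

\subsection{The unconstrained and the bounded system}
For $l=1,\dots,N$, let $\Lambda_l\zeta$ be the vector whose $b_l$-component is $a$, whose $\theta_l$-component is $\ii\theta_l$, and whose other components vanish. The linear maps $\Lambda_l$ commute, and
\begin{equation}\label{flow}
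\exp\Big(\sum_lt_l\Lambda_l\Big)\,a(1,Y,\e^{\ii Y})=a(1,Y+t,\e^{\ii(Y+t)})\qquad\forall t\in\R^N.
\end{equation}
Fix $\alpha\in\R$. On the space of $y=(\zeta,w,\rho,\eta)\in\R^{3N+4}$ consider the vector fields
\begin{align*}
g_0&:=(0,\,0,\,0,\,1),\\
g_l&:=(\Lambda_l\zeta,\,w,\,0,\,0),\qquad l=1,\dots,N,\\
g_{N+1}&:=(\eta\zeta_0-\zeta,\ 3|\zeta-\eta\zeta_0|^2-w,\ 0,\ 0),\\
g_{N+2}&:=(0,\,0,\,\rho^2,\,0),\\
g_{N+3}&:=(0,\ 0,\ -\rho^2h(\zeta,w,\alpha,\rho,\eta),\ 0).
\end{align*}
The fields $g_1,\dots,g_N$ move $\zeta$ along $\Gamma$, and $g_{N+1}$ resets $(\zeta,w)$ to $(\eta\zeta_0,0)$. Only $g_{N+3}$ can decrease $\rho$.

The \emph{unconstrained system} has state $x=(y,\nu)\in\R^{3N+4}\times\R^{N+3}=\R^{63}$ and control $u\in\R^{N+4}=\R^{18}$. It is the control-affine system
\begin{equation}\label{S}
\dot y=(\rho u_0-\eta)\,g_0+\sum_{l=1}^{N+3}\nu_l^2\,g_l(y),\qquad\dot\nu_l=u_l\quad(l=1,\dots,N+3).
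\end{equation}
The \emph{bounded system} has state $x=y\in\R^{46}$ and reads
\begin{equation}\label{Sb}
\dot y=\sum_{l=0}^{N+3}u_l\,g_l(y),\qquad u\in[-1,1]\times[0,1]^{N+3}.
\end{equation}
Both have coefficients in $\Z[\alpha]$ and satisfy $f(0,0)=0$. Along a trajectory of either system with bounded control on a compact interval, we have $\dot y=\sum_{l=0}^{N+3}v_l(t)g_l(y)$, where the $v_l$ are bounded and $v_l\ge0$ for $l\ge1$.

\begin{lemma}\label{Linv}
The set $\{w\ge\Delta(\zeta)\}$ is forward invariant for \eqref{S} and \eqref{Sb}.
\end{lemma}

\begin{proof}
The function $\Delta$ is locally Lipschitz. Let $t$ be a time at which the equation holds and $\Delta(\zeta(\cdot))$ is differentiable. Let $\gamma\in\overline\Gamma$ be a nearest point to $\zeta=\zeta(t)$, and let $\Lambda:=\sum_{l=1}^Nv_l(t)\Lambda_l$. By \eqref{flow}, $\e^{s\Lambda}\gamma\in\overline\Gamma$ for $s\ge0$. Hence $\Delta(\zeta(t+s))\le|\zeta(t+s)-\e^{s\Lambda}\gamma|^2$, with equality at $s=0$, and
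$$
\frac d{dt}\Delta\le2\langle\zeta-\gamma,\Lambda(\zeta-\gamma)\rangle+2v_{N+1}\langle\zeta-\gamma,\eta\zeta_0-\zeta\rangle .
$$
For any $\chi=(a,b,\theta)$ we have $2\langle\chi,\Lambda_l\chi\rangle=2ab_l\le|\chi|^2$. Moreover $\eta\zeta_0\in\Gamma$, so $\Delta\le|\zeta-\eta\zeta_0|^2$ and
$$
2\langle\zeta-\gamma,\eta\zeta_0-\zeta\rangle\le2|\zeta-\eta\zeta_0|^2\le3|\zeta-\eta\zeta_0|^2-\Delta .
$$
Comparing with the equation for $w$, we obtain
$$
\frac d{dt}(w-\Delta)\ge\Big(\sum_{l=1}^Nv_l-v_{N+1}\Big)(w-\Delta)\qquad\text{a.e.},
$$
and Gronwall's lemma concludes the proof.
\end{proof}

\subsection{GAC of the two systems}
The intervals
$$
I_k:=\{\rho>0:|1/\rho-k|<2/3\},\qquad k\in\N,
$$
cover $(0,+\infty)$. We say that $\alpha\ge0$ \emph{realizes} a function $J:\N\to\N_+$ if
$$
\{(\rho,\eta):(\alpha,\rho,\eta)\in O\}=\bigcup_{k\in\N}I_k\times\big(1/J(k),+\infty\big).
$$
Let $z(\rho)$ denote the state of either system with the given value of $\rho$ and all other coordinates equal to zero. We first show that, to cross the level $\rho=1/k$, the state must make an excursion of size $1/J(k)$, and that in \eqref{S} this requires a large control.

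\begin{proposition}\label{Pobs}
Let $\alpha$ realize $J$, and let $j\ge J(k)$ and $k\ge3j$. Let $x$ be a trajectory of \eqref{S} or \eqref{Sb} on $[0,T]$, with bounded control $u$, such that $x(0)=z(2/k)$ and $|x(T)|<1/(k+1)$. Then:
\begin{itemize}
\item[(a)] $|x(t)|>1/j$ for some $t$;
\item[(b)] in the case of \eqref{S}, if $|x|\le1$ on $[0,T]$, the set of times at which $|x(t)|>1/(2j)$ and $|u_0(t)|>k/(4j)$ has positive measure.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma \ref{Linv}, $w\ge\Delta(\zeta)\geq0$ on $[0,T]$. The coordinate $\rho$ stays positive, and
\begin{equation}\label{rho}
\frac d{dt}\,\frac1\rho=v_{N+3}\,h-v_{N+2}.
\end{equation}
The absolutely continuous function $1/\rho$ goes from $k/2$ to a value larger than $k+1$. So there is a time $t_1$ at which $|1/\rho-k|<1/3$ and the right-hand side of \eqref{rho} is positive. At that time $h>0$, and Lemma \ref{Lgate}(a) gives $(\alpha,\rho,\eta)\in O$. Since $I_k$ is the only one of our intervals containing $\rho(t_1)$, we get $\eta(t_1)>1/J(k)\ge1/j$. This proves (a).

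Under the hypotheses of (b), the right-hand side of \eqref{rho} is at most $1$, by Lemma \ref{Lgate}(c). Let $t_0:=\max\{0,t_1-k/3\}$. On $[t_0,t_1]$ we have
$$
1/\rho\ge k-1/3-k/3\ge k/2.
$$
Suppose that (b) fails. Then $\dot\eta=\rho u_0-\eta\le1/(2j)-\eta$ at almost every time of $[t_0,t_1]$ at which $\eta>1/(2j)$. So $\mu:=\max\{0,\eta-1/(2j)\}$ satisfies $\dot\mu\le-\mu$ a.e.\ on $[t_0,t_1]$. If $t_0=0$, then $\mu(t_1)=0$. Otherwise $\mu(t_1)\le\e^{-k/3}\le\e^{-j}\le1/(2j)$. Both cases contradict $\eta(t_1)>1/j$.
\end{proof}

\begin{proposition}\label{Pgac}
Let $\alpha$ realize $J$. Each of the systems \eqref{S}, \eqref{Sb} is GAC if and only if $J(k)\to+\infty$ as $k\to+\infty$.
\end{proposition}

\begin{proof}
If $J(k)\le j$ for infinitely many $k$, then by Proposition \ref{Pobs}(a) no pair $(s,1/j)$ is safe, and the system is not GAC. For the converse, by Theorem \ref{Teff} it is enough to prove that $(s,R)$ is safe whenever
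\begin{equation}\label{Rsafe}
R>s+s^2+\max\{1/J(k):k\in\N,\ k>1/s-1\}.
\end{equation}
Fix such a pair and $z\in B_s$, and write $\Rs:=\Rs_R(z)$. We repeatedly use \eqref{trans} and the fact that $\Rs$ is closed.

\vskip 0.2 truecm
\emph{Step 1.} (Available moves) In \eqref{S} we can bring $\nu$ to $0$ along a segment in time $\varepsilon$, with $u_0=0$, while $y$ moves by $O(\varepsilon)$. Letting $\varepsilon\to0$, we may assume $\nu=0$, and we identify $(y,0)$ with $y$. The following moves lead from points of $\Rs$ to points of $\Rs$, as long as they take place in $\mathring B_R$:
\begin{itemize}
\item[--] following an integral curve of $g_l$, $l\ge1$, forward in time, if $\rho>0$ or $\eta=0$;
\item[--] changing $\eta$ at will, if $\rho>0$;
\item[--] bringing $\eta$ monotonically to $0$.
\end{itemize}
This is clear for \eqref{Sb}. For \eqref{S}, the first move is obtained by taking for $\nu_l$ a trapezoidal bump of small height with a prescribed value of $\int\nu_l^2\,dt$. Meanwhile $\eta$ is kept constant by $u_0=\eta/\rho$, or by $u_0=0$ if $\eta=0$. The second move uses $u_0=(\eta+\dot\eta)/\rho$. The third is the limit of the motion with $u=0$.

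\vskip 0.2 truecm
\emph{Step 2.} (Reset) From $(\zeta,w,\rho,\eta)\in B_s$, bring $\eta$ to $0$ and follow $g_{N+1}$. This gives
$$
\zeta(t)=\e^{-t}\zeta,\qquad w(t)=\e^{-t}w+3|\zeta|^2(\e^{-t}-\e^{-2t}).
$$
The state stays in $B_{s+s^2}$ and tends to $z(\rho)$, so $z(\rho)\in\Rs$. If $\rho\le0$, the integral curve of $g_{N+2}$ from $z(\rho)$ tends to $0$, and we are done.

\vskip 0.2 truecm
\emph{Step 3.} (Crossing the gate) If $\rho>0$, let $\rho_*$ be the least $\rho'\in[0,\rho]$ with $z(\rho')\in\Rs$. Suppose that $\rho_*>0$. Then $\rho_*\in I_k$ for some $k>1/s-1$, and by \eqref{Rsafe} there is $\eta_*>1/J(k)$ with $s+\eta_*<R$. Let $Y$ be given by Lemma \ref{Lgate}(b) for $(\alpha,\rho_*,\eta_*)\in O$, and let $0<\lambda<\eta_*$.

Starting from $z(\rho_*)$, set $\eta=\lambda$ and follow $g_{N+1}$. In the limit we reach $(\lambda\zeta_0,0,\rho_*,\lambda)$. Next follow $g_l$ for time $Y_l$, for $l=1,\dots,N$, and set $\eta=\eta_*$. By \eqref{flow} we arrive at
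$$
\big(\lambda(1,Y,\one),\,0,\,\rho_*,\,\eta_*\big),
$$
where $h>0$. Following $g_{N+3}$ for a short time lowers $\rho$ to some $\rho'\in(0,\rho_*)$. The moves of Step 2 then lead to $z(\rho')$.

During all these moves $|\zeta|+|w|=O(\lambda)$, $0<\rho\le s$ and $0\le\eta\le\eta_*$. For small $\lambda$ they take place in $\mathring B_R$, so $z(\rho')\in\Rs$. This contradicts the choice of $\rho_*$. Hence $\rho_*=0$, that is, $0\in\Rs$.
\end{proof}

\section{Growth of the controls and noncomputability}\label{S5}

\subsection{Main result}
We now choose the gate. Let $(C_e)_{e\ge1}$ be a standard enumeration of the c.e.\ subsets of $\N_+\times\N$, and define
$$
E_{e,j}:=\{k:(j,k)\notin C_e\},\qquad J_e(k):=\min\big(\{j\ge1:k\in E_{e,j}\}\cup\{k+1\}\big).
$$
The relation $j\le J_e(k)$ is c.e., and
\begin{equation}\label{fin}
J_e(k)\to+\infty\quad\Longleftrightarrow\quad E_{e,j}\text{ is finite for every }j\ge1 .
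\end{equation}
For $k\in\N$ and $d\in\{0,1\}^k$, let $c_d:=\sum_{l=1}^kd_l4^{-l}$ and $|d|:=d_1+\dots+d_k$. Let $O$ be the union of all the sets
$$
\big(e-\tfrac12,e+\tfrac12\big)\times I_k\times\big(\tfrac1j,+\infty\big),\qquad e\ge1,\ k\in\N,\ 1\le j\le J_e(k),
$$
$$
\big(c_d-\tfrac134^{-k},\,c_d+\tfrac234^{-k}\big)\times I_k\times\big(\tfrac1{1+|d|},+\infty\big),\qquad k\in\N,\ d\in\{0,1\}^k .
$$
It is effectively open. In the sets of the second kind the first factor lies in $(-1/3,2/3)$, so each integer $e\ge1$ realizes $J_e$.

Next let $\alpha=\sum_{l\ge1}d_l4^{-l}\in[0,1/3]$, with digits $d_l\in\{0,1\}$. If $d$ is the string of its first $k$ digits, then $\alpha\in[c_d,c_d+4^{-k}/3]$, while $|c_{d'}-c_d|\ge4^{-k}$ for every other string $d'$ of length $k$. So $\alpha$ realizes the function $k\mapsto1+d_1+\dots+d_k$.

From now on, \eqref{S} and \eqref{Sb} are the systems associated with this set $O$.

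\begin{lemma}\label{Lprof}
For every $\psi:\N_+\to\N_+$ there is $\alpha\ge0$ which realizes a function $J$ with $J(k)\to+\infty$, such that for each $j\ge1$ there is $k_j\ge\psi(j)$ with $J(k_j)\le j$. If $\psi$ is computable from $\emptyset''$, then $\alpha$ can be taken in $\N_+$.
\end{lemma}

\begin{proof}
For the first claim take $\alpha=\sum_j4^{-m_j}$, where $m_1<m_2<\cdots$ and $m_j>\psi(j)$, and let $k_j=\psi(j)$.

Now let $\psi$ be computable from $\emptyset''$. By Shoenfield's limit lemma \cite{So}, applied twice, there is a computable $g:\N^3\to\N$ such that
$$
\psi(j)=\lim_{s\to\infty}\bar g(j,s),\qquad\bar g(j,s)=\lim_{t\to\infty}g(j,s,t),
$$
all limits being attained. We may assume $g(j,0,t)=0$. Fix a computable bijection $\langle\cdot\rangle:\N^4\to\N$ whose value is at least each of its arguments. Let $E_j$ be the set of all $\langle s,c,v,v'\rangle$ such that $v\ne v'$, the equality
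$$
\big(g(j,s,t),g(j,s+1,t)\big)=(v,v')
$$
holds for all $t\ge c$, and either $c=0$ or the equality fails for $t=c-1$.

The relation $k\notin E_j$ is c.e., so there is $e$ with $E_{e,j}=E_j$ for all $j\ge1$. The set $E_j$ has exactly one element for each $s$ with $\bar g(j,s)\ne\bar g(j,s+1)$. It is therefore finite, and $J_e(k)\to+\infty$ by \eqref{fin}. Since $\bar g(j,0)=0\ne\psi(j)$, there is a last such $s$. The corresponding element $k_j$ has $v'=\psi(j)$. Thus $k_j\ge\psi(j)$ and $J_e(k_j)\le j$, and we take $\alpha=e$.
\end{proof}

\begin{theorem}[Growth of the controls]\label{Tmain}
For every $\varphi:\N_+\to\N_+$ there is $\alpha\ge0$ such that the systems \eqref{S} and \eqref{Sb} are GAC and:
\begin{itemize}
\item[(i)] every descent rate $\beta$ and every CLF $W$ of either system satisfy, for all $j\ge1$,
$$
\beta\big(1/\varphi(j),0\big)\ge1/j,\qquad\max_{|x|\le1/\varphi(j)}W(x)\ge\min_{|x|=1/j}W(x);
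$$
\item[(ii)] every gain bound $\sigma$ of \eqref{S} satisfies $\max_{[1/j,1]}\sigma>\varphi(j)$ for all large $j$;
\item[(iii)] every stabilizing feedback $K$ of \eqref{S} satisfies $\sup_{1/j\le|x|\le1}|K(x)|>\varphi(j)$ for all large $j$.
\end{itemize}
If $\varphi$ is majorized by a function computable from $\emptyset''$, then $\alpha$ can be taken in $\N_+$, so that both systems have integer coefficients. Conversely, if the property in {\rm(ii)} or in {\rm(iii)} holds for some rational GAC system, then $\varphi$ is majorized by a function computable from $\emptyset''$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem \ref{Teff}(b),(c). Properties (i)--(iii) become stronger as $\varphi$ increases, so we may replace $\varphi$ by a majorant. Apply Lemma \ref{Lprof} to
$$
\psi(j):=4j\max_{1\le l\le4j+3}\varphi(l),
$$
which is computable from $\emptyset''$ if $\varphi$ is. Both systems are GAC by Proposition \ref{Pgac}. For $j\ge1$, write $k=k_j$ and $z_j:=z(2/k)$. Since $k\ge4j\varphi(j)$, Proposition \ref{Pobs} applies, and $|z_j|\le1/(2j\varphi(j))$.

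\vskip 0.2 truecm
(i) By Proposition \ref{Pobs}(a), $0\notin\Rs_{1/j}(z_j)$. So $(1/\varphi(j),1/j)$ is not a safe pair, and the claim follows from \eqref{safeb} and \eqref{safeW}.

\vskip 0.2 truecm
(ii) Let $\beta$ be a descent rate associated with $\sigma$. For large $j$ we have $\beta(|z_j|,0)\le1$. Take an admissible pair from $z_j$ satisfying \eqref{gain} and \eqref{KL}, and stop it at a time when $0<|x|<1/(k+1)$. Proposition \ref{Pobs}(b) gives
$$
\max_{[1/(4j),1]}\sigma>\frac k{4j}\ge\max_{1\le l\le4j+3}\varphi(l).
$$
This proves the inequality in (ii) at the integers $4j,\dots,4j+3$.

\vskip 0.2 truecm
(iii) Let $\beta$ be associated with $K$, let $j$ be so large that $\beta(|z_j|,0)\le1$, and set $r:=1/(k+2)$. For all sufficiently fine partitions, the sampling trajectory from $z_j$ reaches $B_r$ and stays in $B_1$ until then. Since $K$ is bounded on $\{r\le|x|\le1\}$, we can choose the partition so that, until then, the state moves by at most $1/(4j)$ in each step. By Proposition \ref{Pobs}(b), a control of norm larger than $k/(4j)$ is in use at some time when $|x|>1/(2j)$. This control is the value of $K$ at a point of $\{1/(4j)\le|x|\le1\}$, and we conclude as in (ii).
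\end{proof}

\begin{remark}
Taking $\varphi(j)=2^j$ already gives a GAC control-affine system with integer coefficients that has no gain bound of order $r^{-p}$ as $r\to0^+$, for any $p$. It also has no semialgebraic stabilizing feedback, even with real coefficients, because for such a feedback $\sup_{1/j\le|x|\le1}|K(x)|$ grows at most polynomially in $j$.
\end{remark}

\subsection{Noncomputability of CLFs and feedbacks}
For one system of the family, the oracle of Theorem \ref{Teff} is also necessary.

\begin{theorem}\label{Tdeg}
There is $\alpha\in\N_+$ such that \eqref{S} and \eqref{Sb} are GAC and, for every oracle $\A$, the following are equivalent:
\begin{itemize}
\item[(i)] $\A$ computes $\emptyset''$;
\item[(ii)] $\A$ computes a CLF for \eqref{S};
\item[(iii)] $\A$ computes a CLF for \eqref{Sb};
\item[(iv)] $\A$ computes a gain bound for \eqref{S};
\item[(v)] $\A$ computes a stabilizing feedback for \eqref{S}.
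\end{itemize}
In particular, none of these objects is computable, even with the oracle $\emptyset'$.
\end{theorem}

\begin{proof}
Run the first $j$ oracle programs on the empty input, once with oracle $\emptyset$ and once with oracle $\emptyset'$. Let $\varphi(j)$ be one plus the sum of the running times of those computations that halt. The function $\varphi$ is computable from $\emptyset''$.

Suppose that $\A$ computes a function that majorizes $\varphi(j)$ for all large $j$. After finitely many changes we get a majorant for all $j$. Using it as a time limit, $\A$ first decides $\emptyset'$. It can then simulate the programs with oracle $\emptyset'$, and with the same time limit it decides $\emptyset''$.

Let $\alpha\in\N_+$ be given by Theorem \ref{Tmain} for this $\varphi$. By Theorem \ref{Teff}, (i) implies (ii)--(v). If $\A$ computes a CLF $W$ of either system, then given $j$ it can find $l\in\N_+$ with $\max_{B_{1/l}}W<\min_{|x|=1/j}W(x)$. By Theorem \ref{Tmain}(i), $l>\varphi(j)$. If (iv) or (v) holds, then $\A$ computes integer upper bounds for $\max_{[1/j,1]}\sigma$ or for $\sup_{1/j\le|x|\le1}|K(x)|$. By Theorem \ref{Tmain}(ii),(iii), these majorize $\varphi(j)$ for large $j$. In every case (i) follows.
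\end{proof}

The implication from (v) to (i) uses only upper bounds for $|K|$ on annuli, so it does not depend on our way of representing feedbacks.

Memory does not remove the obstruction. Call \emph{digital controller} an algorithm without oracle, and with unlimited memory, that works as follows. At each sampling time it asks for finitely many rational approximations of the current state, with accuracies of its choice. It then returns a control value in $U\cap\Q^m$ and a positive rational holding time. We say that it \emph{stabilizes} the system if there is $\beta\in\mathcal{KL}$ such that, for every $z\ne0$ and all correct answers to its questions, the resulting pair is admissible and satisfies \eqref{KL}.

\begin{proposition}\label{Pdig}
For the value of $\alpha$ constructed in Theorem \ref{Tdeg}, no digital controller stabilizes \eqref{S} or \eqref{Sb}.
\end{proposition}

\begin{proof}
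Suppose that one does. Solutions of polynomial differential equations with computable data are computable on their interval of existence, uniformly in the data \cite{GZB}. We can therefore simulate the closed loop from $z(2/k)$, $k\ge1$, answering the questions with computed approximations. Call $x_k$ the resulting trajectory.

The relation ``$|x_k(t)|>1/j$ for some $t$'' is c.e.\ in $(j,k)$. By \eqref{KL}, for each $j$ it holds for only finitely many $k$. Hence $\emptyset'$ computes the least $l(j)$ such that it holds for no $k\ge l(j)$. By Proposition \ref{Pobs}(a), it holds for the number $k_j\ge\varphi(j)$ in the proof of Theorem \ref{Tmain}. So $l(j)>\varphi(j)$ for all $j$. As in the proof of Theorem \ref{Tdeg}, $\emptyset'$ then computes $\emptyset''$, which is false.
\end{proof}

\subsection{The complexity of GAC}

\begin{theorem}\label{Tpi}
The set of rational GAC systems is $\Pi^0_4$-complete. So is the set of $\alpha\in\N_+$ for which \eqref{S}, or equivalently \eqref{Sb}, is GAC.
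\end{theorem}

\begin{proof}
By Theorem \ref{Teff}, a rational system is GAC if and only if for every $i\in\Z$ there is a safe rational pair $(s_i,R_i)$ of the prescribed form. Safety is a $\Pi^0_2$ condition, uniformly in the system, so GAC is $\Pi^0_4$.

Let $X\subseteq\N$ be $\Pi^0_4$, and write $X=\{a:(a,j)\in X'\text{ for all }j\ge1\}$ with $X'$ in $\Sigma^0_3$. The set of indices of cofinite c.e.\ sets is $\Sigma^0_3$-complete \cite[Chapter IV]{So}. Hence there is a computable map $a\mapsto e(a)$ such that $E_{e(a),j}$ is finite if and only if $(a,j)\in X'$. By \eqref{fin} and Proposition \ref{Pgac}, $a\in X$ if and only if the systems with $\alpha=e(a)$ are GAC.
\end{proof}

\section{An example}\label{Sex}

We end with a simple system that needs unbounded controls and to which Theorem \ref{Teff} applies without an oracle. It also explains the form of Definition \ref{Dstab}. Consider the nonholonomic integrator with a vertical drift,
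\begin{equation}\label{ex}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=1+x_1u_2-x_2u_1,\qquad u\in\R^2 .
\end{equation}
If a given planar path is run at a speed tending to infinity, the contribution of the drift tends to zero. From $z$ we can thus move radially to $(0,0,z_3)$, and then bring $x_3$ to $0$ by small loops, with an arbitrarily small error. Hence every pair $0<s<R$ is safe. By Theorem \ref{Teff}, the system is GAC and has a computable CLF, gain bound and stabilizing feedback.

In \cite[Definition 2.7]{LM}, the sampling trajectories with steps of length at most $\delta(R,r)$ are required to satisfy
\begin{equation}\label{strong}
|x(t)|\le\max\{\beta(|z|,t),r\}\qquad\text{for all }t\ge0\text{ and all }0<|z|\le R.
\end{equation}
No feedback $K$ for \eqref{ex} has this stronger property. To see this, suppose that $K$ has it. During a step that starts at $z$, the derivative $\dot x_3$ is constant and equal to
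$$
\kappa(z):=1+z_1K_2(z)-z_2K_1(z).
$$
If $\kappa\ge0$ on $\{z_3>0\}$ near the origin, then $x_3$ is nondecreasing along finely sampled trajectories from $(0,0,z_3)$, for small $z_3>0$. This contradicts \eqref{strong} with $r<z_3$. So there are points $z$ arbitrarily close to $0$ with $\kappa(z)<0$.

At these points $|K(z)|>1/|z|$, and the planar line $(z_1,z_2)+tK(z)$ misses the origin. A first step of length $\delta=\delta(1,1/2)$ then gives
$$
|x(\delta)|\ge\delta/|z|-|z|,
$$
which is unbounded as $z\to0$. This contradicts \eqref{strong}.

System \eqref{ex} satisfies the hypotheses of \cite[Theorem 4.3]{LM}. The implication from GAC to sample stabilizability stated there therefore requires a modification of the definition, such as stopping at $B_r$ as in Definition \ref{Dstab}. None of the proofs in the present paper relies on that theorem.

\begin{thebibliography}{99}

\bibitem{AP} A.~A. Ahmadi and P.~A. Parrilo, \emph{Stability of polynomial differential equations: complexity and converse Lyapunov questions}, arXiv:1308.6833.

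\bibitem{AB99} F.~Ancona and A.~Bressan, \emph{Patchy vector fields and asymptotic stabilization}, ESAIM Control Optim. Calc. Var. 4 (1999), 445--471.

\bibitem{AB07} F.~Ancona and A.~Bressan, \emph{Nearly time optimal stabilizing patchy feedbacks}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 24 (2007), 279--310.

\bibitem{BR} A.~Bressan and F.~Rampazzo, \emph{Moving constraints as stabilizing controls in classical mechanics}, Arch. Ration. Mech. Anal. 196 (2010), 97--141.

\bibitem{CJ} B.~Christopherson and F.~Jafari, \emph{Brockett openness profiles and gain-limited feedback stabilization}, arXiv:2602.17847.

\bibitem{CLRS} F.~H. Clarke, Yu.~S. Ledyaev, L.~Rifford and R.~J. Stern, \emph{Feedback stabilization and Lyapunov functions}, SIAM J. Control Optim. 39 (2000), 25--48.

\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag and A.~I. Subbotin, \emph{Asymptotic controllability implies feedback stabilization}, IEEE Trans. Automat. Control 42 (1997), 1394--1407.

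\bibitem{GZB} D.~S. Gra\c ca, N.~Zhong and J.~Buescu, \emph{Computability, noncomputability and undecidability of maximal intervals of IVPs}, Trans. Amer. Math. Soc. 361 (2009), 2913--2927.

\bibitem{GSC} L.~Gr\"une, M.~Sperl and D.~Chatterjee, \emph{Representation of practical nonsmooth control Lyapunov functions by piecewise affine functions and neural networks}, Systems Control Lett. 202 (2025), 106103.

\bibitem{Jo} J.~P. Jones, \emph{Universal Diophantine equation}, J. Symbolic Logic 47 (1982), 549--571.

\bibitem{KT} C.~M. Kellett and A.~R. Teel, \emph{Weak converse Lyapunov theorems and control-Lyapunov functions}, SIAM J. Control Optim. 42 (2004), 1934--1959.

\bibitem{Ko} M.~Korda, \emph{Lyapunov stability of polynomial vector fields is undecidable}, arXiv:2609.22058.

\bibitem{LM} A.~C. Lai and M.~Motta, \emph{Converse Lyapunov theorems for control systems with unbounded controls}, arXiv:2109.04126. Statements are quoted from the version of September 2021.

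\bibitem{LSW} Y.~Lin, E.~D. Sontag and Y.~Wang, \emph{A smooth converse Lyapunov theorem for robust stability}, SIAM J. Control Optim. 34 (1996), 124--160.

\bibitem{Ma} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{PR} M.~B. Pour-El and J.~I. Richards, \emph{Computability in Analysis and Physics}, Springer, 1989.

\bibitem{Ri} D.~Richardson, \emph{Some undecidable problems involving elementary functions of a real variable}, J. Symbolic Logic 33 (1968), 514--520.

\bibitem{R00} L.~Rifford, \emph{Existence of Lipschitz and semiconcave control-Lyapunov functions}, SIAM J. Control Optim. 39 (2000), 1043--1064.

\bibitem{SLL} I.~O. Shevchenko, J.~Liu and X.~Liu, \emph{Global asymptotic stability of homogeneous polynomial vector fields is undecidable}, arXiv:2610.12434.

\bibitem{So} R.~I. Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.

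\bibitem{S83} E.~D. Sontag, \emph{A Lyapunov-like characterization of asymptotic controllability}, SIAM J. Control Optim. 21 (1983), 462--471.

\bibitem{Ta} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed., University of California Press, 1951.

\bibitem{ZZG} Y.~Zhao, T.~Zhao and T.~Gan, \emph{Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity}, arXiv:2612.03890.

\end{thebibliography}

\end{document}
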